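# Bounding the Cost of Planning by the Probability of a Setback

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider planning to reach a goal in a Markov decision process (MDP) with discount factor γ. To bound the loss from reusing a subproblem, Bowling and Veloso measured the stochasticity of such a problem by ρ, the largest probability that an optimal action leads to a state of lower value. From it they derived two constants, σ and β. We ask whether these quantities also determine how much work it takes to solve the problem, and we show that they do. A Dijkstra-like sweep that knows neither ρ nor the order of the optimal values contracts the error by σ = γρ/(1−γ+γρ) in place of γ. A refinement finds a policy that is nearly optimal, in ratio, at every state. Up to a logarithm it uses κ = min{1/(1−σ), 1/β²} backups per state. We prove that every schedule of backups from below, even one that knows the solution, needs order κ log(1/ε) backups per state in the worst case to reach accuracy ε. These bounds fill the gap between Dijkstra's algorithm, whose guarantee requires ρ = 0, and value iteration, whose guarantee ignores ρ.

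## 1 Introduction

A deterministic planning problem can be solved in one pass, by visiting its states in order of their distance from the goal. A stochastic problem is usually solved in many passes, and the standard guarantee asks for about 1/(1−γ) of them. Many problems lie in between, in that their actions usually make progress and only sometimes lose ground. Good orderings of backups are known to help greatly on such problems in practice [McMahan and Gordon, 2005; Wingate and Seppi, 2005], but we know of no guarantee that improves steadily as lost ground becomes rare.

Bowling and Veloso [1999] introduced a measure of exactly this for a different purpose, the analysis of policy reuse. In this paper we show that their measure governs the cost of planning. The obstacle is that it is defined by the order of the optimal values, which the planner does not know. The planner's estimates may order the states quite differently, even when they are fairly accurate.

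We will first define setbacks and sweeps and give two examples. We will then recall the bound based on the discount factor, and contribute two upper bounds based on setbacks together with a matching lower bound.

## 2 Markov Decision Processes

A *goal state MDP* is a tuple $(S,A,T,G)$ with finite sets of states and actions, transition probabilities $T(s,a,s')$, and goal states $G\subseteq S$. We fix $\gamma\in(0,1)$. The value of a policy is $V^\pi(s)=E[\gamma^\tau]$, where $\tau$ is the time at which $G$ is reached. So $V^*=1$ on $G$, and elsewhere

$$V^*(s)=\max_a\ \gamma E_{s,a}V^*,\qquad\text{where } E_{s,a}F=\sum_{s'}T(s,a,s')F(s').$$

Outside $G$ this is $\gamma$ times the value used by Bowling and Veloso. As in their paper, a policy is $(1-\epsilon)$-*optimal* if $V^\pi(s)\ge(1-\epsilon)V^*(s)$ for every $s$.

A state is *dead* if $V^*(s)=0$ and *live* otherwise. A graph search finds the dead states. All our estimates equal 0 on dead states and 1 on goal states. The remaining states are *interior*, and we assume there is at least one. We write $n$ for the number of states and $m$ for the number of non-zero transition probabilities. Running times count arithmetic operations.

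We remove self-transitions in the standard way, by defining

$$Q_F(s,a)=\frac{\gamma\sum_{s'\ne s}T(s,a,s')F(s')}{1-\gamma T(s,a,s)}.$$

This is monotone in $F$, and

$$Q_F(s,a)-F(s)\ \text{ has the same sign as }\ \gamma E_{s,a}F-F(s).\tag{1}$$

A *backup* of an interior state $s$ replaces $V(s)$ by $\max\{V(s),\max_aQ_V(s,a)\}$. By (1), backups preserve $V\le V^*$.

## 3 Setbacks and Sweeps

We need one measure of how often ground is lost, and one of how much the value can change in a step.

**Definition 1** *A* ranking *is a linear order on $S$ in which states of larger optimal value are ranked higher. A* setback *is a transition to a lower ranked state. A problem has* stochasticity at most $\rho$ *if, for some ranking and some optimal policy $\pi^*$, the probability of a setback under $\pi^*$ is at most $\rho$ at every interior state.*

The least such $\rho$ is the stochasticity of Bowling and Veloso, with one exception. They never count a move between equal values. We can avoid counting such moves by breaking ties in topological order, unless they form a cycle of distinct states. Section 4.2 shows that these cycles have to be counted.

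**Definition 2** *For $0<\alpha<1$, a problem is* $\alpha$-smooth *if $\alpha\le V^*(s')/V^*(s)\le1/\alpha$ whenever $s$ is interior and $T(s,a,s')>0$ for some $a$. Every problem is 0-smooth.*

This is their notion of $\alpha$-equivalence, applied to the two ends of a transition. Our bounds are stated in terms of

$$\sigma=\frac{\gamma\rho}{1-\gamma+\gamma\rho},\qquad \beta=\frac{1-\sigma}{1-\sigma\alpha},\qquad \kappa=\min\left\{\frac1{1-\sigma},\ \frac1{\beta^2}\right\}.$$

The first two are the constants of their reuse theorem, except that their $\sigma$ has one more factor of $\gamma$. It is convenient to put $h=(1-\gamma)/\gamma$, $R=\rho/h$ and $\delta=1-\alpha$. Then

$$\frac1{1-\sigma}=1+R,\qquad \frac1\beta=1+R\delta .$$

**Definition 3** *A* sweep *begins with every interior state open. While an open state remains, it selects one with the largest current value of $\max_aQ_V(s,a)$, backs it up, and closes it.*

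Priorities only increase during a sweep, so a sweep takes $O(m+n\log n)$ time with a Fibonacci heap [Fredman and Tarjan, 1987].

## 4 Examples

### 4.1 Faults Example

Suppose each action reaches an intended successor with probability at least $1-\nu$. Suppose also that no outcome of an optimal action is better than its intended one. The transitions may be directed, and a fault may be irreversible or fatal. The intended successor of an optimal action at $s$ has value at least $V^*(s)/\gamma$, so we can take $\rho=\nu$.

The hallway and doorways grids of Bowling and Veloso are of this kind, with $\nu=0.1$. They are also smooth. Let $q$ be the largest ratio of values of adjacent cells. At the lower cell of a pair attaining it, the Bellman equation gives

$$1+h\ \ge\ 0.9q+0.1/q\ \ge\ 1+0.8(q-1).$$

With $\alpha=1/q$ we get $\delta\le h/0.8$, and so $\beta\ge8/9$.

### 4.2 Ties Example

Take two interior states with one action each. Each moves to the other with probability $\gamma$, and otherwise to the goal. Their values are equal, so the value never strictly decreases. Yet a backup only sets one state's error to $\gamma^2$ times the other's. Starting from zero, it takes order $1/(1-\gamma)$ backups to halve the error. A measure that ignores cycles of exact ties therefore cannot bound the number of backups.

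## 5 Bounding the Cost of Planning

We begin with the usual bound, and then replace the discount factor by the constants of section 3.

### 5.1 Bound Using the Discount Factor

The classical guarantee is the following [Bertsekas, 2001].

**Theorem 1** *A round of value iteration takes $O(m)$ time and multiplies $\|V^*-V\|_\infty$ by at most $\gamma$.*

This factor is attained on a deterministic path, so a small $\rho$ does not improve it.

### 5.2 Bounds Using Setbacks

Our first result needs no smoothness, and its algorithm has no parameters.

**Theorem 2** *Let a problem have stochasticity at most $\rho$. If a sweep takes $V\le V^*$ to $V'$, then $V\le V'\le V^*$ and*

$$\|V^*-V'\|_\infty\le\sigma\,\|V^*-V\|_\infty .$$

*Starting from zero, $\lceil(1+R)\ln(1/\epsilon)\rceil$ sweeps give a policy with $V^\pi\ge V^*-\epsilon$.*

The proof is in appendix A. The sweep may well close states in the wrong order. However, a state can be closed too early only by having a high priority, and a high priority is itself evidence of a small error.

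Knowing the true ranking would not improve the factor $\sigma$. Let $y$ move to $x$ with certainty. Let $x$ move to the goal with probability $t$, move to $y$ with probability $(1-t)\rho$, and otherwise stay. Give both states the same error. As $t\to0$, whichever is backed up first keeps a fraction at least $\sigma-o(1)$ of it.

An additive guarantee says little about states of very small value, and it takes no advantage of smoothness. Our main result addresses both points. Let $D\ge1$ be such that $V^*\ge e^{-D}$ on live states. If $p_{\min}$ is the least non-zero transition probability, then $D=1+n\ln(1/(\gamma p_{\min}))$ will do.

**Theorem 3** *There is a deterministic algorithm which, given $\rho$, $\alpha$, $D$, $\epsilon\in(0,1)$ and an $\alpha$-smooth problem with stochasticity at most $\rho$, returns a $(1-\epsilon)$-optimal policy and values satisfying $|V-V^*|\le\epsilon V^*$. It performs $O(\kappa\Lambda)$ backups of each state and takes time*

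$$O(\kappa\Lambda\, m\log m),\qquad\text{where }\Lambda=\log\frac{2D}{\epsilon(1-\gamma)}.$$

The algorithm and proof are in appendix B. It sweeps within a window of values that moves away from the goal, and it gives the states beyond the window an optimistic value. Optimism makes risky actions look attractive, which could draw distant states into the window. To prevent this, the algorithm truncates its backups and considers an action only when at most $\rho$ of its probability leads to other open states.

We now show that $\kappa$ is the right quantity. A *backup schedule* starts from any $V$ with $V\le V^*/2$ on the interior states. At each step it chooses an interior state and gives it a value no larger than a backup would. The choices may use full knowledge of $V^*$. This covers Gauss–Seidel iteration and every form of prioritized backups from below.

**Theorem 4** *For any $\gamma,\rho,\alpha$ with $\kappa\ge49$, there are arbitrarily large $\alpha$-smooth problems with stochasticity at most $\rho$ on which every backup schedule needs, on average over the interior states, at least*

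$$\frac{\kappa}{288}\,\log_8\frac1{32\epsilon}$$

*steps per state to reach $V\ge(1-\epsilon)V^*$.*

The proof is in appendix C. On any fixed problem, the algorithm of theorem 3 is itself a backup schedule once $\epsilon$ is small. So for $\kappa\ge49$, the worst-case number of backups per state as $\epsilon\to0$ is $\Theta(\kappa\log(1/\epsilon))$.

Theorem 4 concerns values computed by backups, and does not restrict other methods such as linear solvers. For those there is a reduction. Take any goal state MDP with discount $\sigma$, and make every action stay in place with probability $1-\rho$ and act as before otherwise. With discount $\gamma$, every policy keeps its value, and the stochasticity is at most $\rho$. Our class is therefore at least as hard as the class of all goal state MDPs with discount $\sigma$.

**Results from the Examples.** In the hallway and doorways grids, $\gamma=0.9$ and $\rho=0.1$ give $\sigma=9/19<0.9^7$. One sweep thus has a better guarantee than seven rounds of value iteration. In the general faults example, $\kappa\le1+\nu/(1-\gamma)$ however damaging the faults are. The running time is nearly linear whenever $\nu=O(1-\gamma)$, which still allows a constant chance of a fault within the horizon.

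## 6 Related Work

The closest theoretical result is that a Dijkstra-like algorithm solves a stochastic shortest path problem that has a *consistently improving* optimal policy [Bertsekas, 2001]. This corresponds to $\rho=0$ in theorem 2. Tsitsiklis [1995], Vladimirsky [2008], and Gaspard and Vladimirsky [2023] give conditions under which such a policy exists. These results do not cover problems in which setbacks have positive probability.

The idea of repeating Dijkstra-like passes on a general MDP is not ours. McMahan and Gordon [2005] designed several algorithms of this kind, which reduce to Dijkstra's on deterministic problems, and tested them on noisy ones. Other orderings of backups were studied by Moore and Atkeson [1993], Zhang and Zhang [1997], and Wingate and Seppi [2005]. To our knowledge none of this work gives a convergence rate in terms of the probability of a setback.

Table 1 compares our bound with general methods. Variance reduction helps when transitions are dense, and interior point methods avoid polynomial dependence on the horizon. On sparse problems, where $m=O(n)$, the best of the three general bounds is $\tilde O(\min\{n/(1-\gamma),\,n^{2.5}\})$. Theorem 3 replaces $1/(1-\gamma)$ here by $\kappa\le1+\gamma\rho/(1-\gamma)$.

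| Method | Time, omitting logarithms | Applies to |
|---|---|---|
| Value iteration | $m/(1-\gamma)$ | all MDPs |
| Variance reduction [Jin *et al.*, 2024] | $m+M/(1-\gamma)^2$ | all MDPs |
| Interior point [van den Brand *et al.*, 2021] | $Mn+n^{2.5}$ | all MDPs |
| Dijkstra-like [Bertsekas, 2001] | $m$ | $\rho=0$ |
| Theorem 3 | $m\min\{1/(1-\sigma),1/\beta^2\}$ | goal state MDPs |

Table 1: Running times, where $M$ is the number of state-action pairs.

Our proofs borrow three familiar devices. The optimistic value in appendix B acts as a retirement option [Whittle, 1980]. The comparison functions there are exponential drift bounds in $\ln V^*$ [Hajek, 1982]. Appendix C plays a linear potential against a quadratic one, in the spirit of the mass-moving argument of Paterson *et al.* [2009].

## 7 Conclusion

We asked whether the constants that bound the loss from reusing a subproblem also bound the cost of planning. For goal state MDPs, $\sigma$ serves as the discount factor of a Dijkstra-like sweep, and $\min\{1/(1-\sigma),1/\beta^2\}$ gives the worst-case number of backups per state for each digit of accuracy.

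Two questions remain open. One is whether the worst one-step probability of a setback can be replaced by the expected number of setbacks along a trajectory. The other is whether operations stronger than backups can handle cycles of exact ties at no extra cost.

## A Proof of Theorem 2

**Proof.** Let $e=\|V^*-V\|_\infty$ and $F=V^*-\sigma e$. We show that every state that is not open has $V\ge F$. This holds initially, since goal and dead states have their exact values.

Suppose it holds at some moment, and let $u$ be the highest ranked open state. Let $\tilde F$ equal $F$ at $u$ and above, and equal $V^*-e$ below $u$. Then $V\ge\tilde F$ at every state other than $u$. Also,

$$\gamma E_{u,\pi^*(u)}\tilde F\ \ge\ V^*(u)-\gamma e\,(\sigma+\rho(1-\sigma))\ =\ F(u),$$

because $\gamma\rho(1-\sigma)=\sigma(1-\gamma)$. By (1), the priority of $u$ is at least $F(u)$. The state $s$ that is selected has at least this priority, so its new value is at least $F(u)\ge F(s)$. This proves the contraction.

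Starting from zero, backups preserve $V(s)\le\max_aQ_V(s,a)$. A policy $\pi$ that maximizes $Q_V$ therefore has $V(s)\le\gamma E_{s,\pi(s)}V$ at all interior states, and so $V^\pi\ge V$. After $k$ sweeps the error is at most $\sigma^k\le\exp(-k/(1+R))$. $\diamond$

## B Proof of Theorem 3

**Parameters.** There are two cases.

1. If $\beta<16\delta$, let $\mu=0$ and $\eta=1-\sigma$. Here $R\le16R\delta/\beta\le16/\beta^2$, so $1/\eta\le17\kappa$.
2. If $\beta\ge16\delta$, let $\mu=\beta/(16\delta)\ge1$ and $\eta=\beta^2/64$. Here $\beta^{-2}=1/\beta+R\delta/\beta\le2(1+R)$, so $1/\eta\le128\kappa$.

In case 2 we have $\alpha\ge15/16$. No interior state then has a dead successor, and we ignore the dead states.

Let $\lambda=\mu+1$ and $H=1/(1-\gamma)$. Some transition multiplies the optimal value by at least $1/\gamma$, so $\delta\ge1-\gamma$ and hence $\lambda\le H$. Put

$$\xi=\frac{\epsilon}{100H^2D^2},\qquad r=\xi^{1/\lambda},\qquad K=\left\lceil\frac{2\ln(1/\xi)}{\ln(1+\eta)}\right\rceil=O(\kappa\Lambda).$$

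**The algorithm.** Initially the goal and dead states are *settled*. Settled values never change. We run phases $j=1,2,\dots$ until every state is settled.

Phase $j$ resets every unsettled value to the *floor* $\theta=r^{j+1}$, performs $K$ truncated sweeps, and then settles each state with $V\ge r^j$.

A truncated sweep opens all unsettled states and sets $z=r^{j-1}$. A pair $(s,a)$ is *ready* if $s$ is open and $a$ leads to open states other than $s$ with probability at most $\rho$. While some ready pair has $Q_V(s,a)>\theta$, we take one with the largest $Q_V$, set

$$z\leftarrow\min\{z,Q_V(s,a)\},\qquad V(s)\leftarrow\max\{V(s),z\},$$

and close $s$. We count this as one backup.

At the end we return $V$ and a policy that maximizes $E_{s,a}V$.

**Two drift estimates.** For an interior state $s$ and an action $a$, let $X=V^*(s')/V^*(s)$, where $s'$ is the random successor. Let $d=E[X-1]$. Then $d\le h$, with equality for an optimal action. We claim that in case 2,

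$$\Pr(X<1)\le\rho\quad\Longrightarrow\quad E[X^{-\mu}]\le1-\mu d+\mu h/2.\tag{2}$$

Indeed, $E|X-1|\le h+2\rho\delta\le2h/\beta$ and $|X-1|\le2\delta$. So $E(X-1)^2\le4\delta h/\beta=h/(4\mu)$. Since $\alpha^\mu\ge1-\mu\delta\ge15/16$, we have $\alpha^{-\mu-2}\le\alpha^{-3\mu}<2$. Taylor's theorem now gives

$$X^{-\mu}\le1-\mu(X-1)+2\mu^2(X-1)^2,$$

and (2) follows.

Let $g=(V^*)^{-\mu}$, with $g\equiv1$ in case 1. In both cases, under the action $\pi^*(s)$,

$$\gamma\,E\big[g(s')\,(1+\eta\mathbf 1_{\text{setback}})\big]\le g(s).\tag{3}$$

In case 1 this holds because $\eta\rho\le h$. In case 2, (2) gives $E[X^{-\mu}]\le1-\mu h/2$. The setback term adds at most $\eta\rho\alpha^{-\mu}\le\beta^2Rh/32\le\mu h/2$, using $\beta R\le1/\delta$.

**The invariant.** Let $\ell=(1-\xi)^{j-1}$. We show that before phase $j$:

- (a) settled states have $\ell V^*\le V\le V^*/\ell$, and live settled states have $V\ge r^{j-1}$;
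- (b) unsettled states have $\ell V^*\le r^{j-1}$.

Both hold for $j=1$. Assume they hold before phase $j$.

**The lower estimate.** Define

$$F_k=\ell V^*-b_kg,\qquad b_k=r^{(j-1)\lambda}\,\ell^{-\mu}(1+\eta)^{-k}.$$

Each $F_k$ is an increasing function of $V^*$. On settled states $F_k\le V$. On unsettled states, (b) gives $F_k\le r^{j-1}$ and $F_0\le0$. We show by induction that $V\ge F_k$ after $k$ sweeps.

During sweep $k+1$ we maintain that closed states have $V\ge F_{k+1}$, and that $z\ge F_{k+1}$ at every open state. Both hold when the sweep starts. Let $u$ be the highest ranked open state. Every other open state is ranked below $u$, so $(u,\pi^*(u))$ is ready. Above $u$ we have $V\ge F_{k+1}$, and below $u$ we have $V\ge F_k=F_{k+1}-\eta b_{k+1}g$. So (3) and (1) give

$$Q_V(u,\pi^*(u))\ge F_{k+1}(u).$$

If the sweep continues, the new $z$ is therefore at least $F_{k+1}(u)$, which is the largest value of $F_{k+1}$ on open states. Both properties are preserved. If the sweep stops, then $F_{k+1}(u)\le\theta$, and every open state already has $V\ge\theta\ge F_{k+1}$. This completes the induction.

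Since $(1+\eta)^{-K}\le\xi^2$ and $r^\lambda=\xi$, at the end of the phase

$$\ell V^*(s)\ge r^j\quad\Longrightarrow\quad V(s)\ge(1-\xi)\ell V^*(s).\tag{4}$$

A newly settled state has $V\ge r^j$, so it satisfies the conclusion of (4) whether or not it satisfies the premise. A state left unsettled has $V<r^j$, so $(1-\xi)\ell V^*<r^j$ in either event. This proves (b) and the lower bounds in (a) for the next phase.

**The upper estimate.** We define a non-decreasing function $\chi$ with $\chi(y)\ge\max\{y,\theta\}$, and with $\chi(y)=\theta$ for $y\le y_0$.

In case 1, let $y_0=(1-\gamma)\theta$ and $\chi(y)=\max\{\theta,\ y+\gamma\theta\}$.

In case 2, let $y_0=\mu\theta/\lambda$, and for $y\ge y_0$ let

$$\chi(y)=y\left(1+\frac{(y_0/y)^\lambda}{\mu}\right).$$

The right side has its minimum $\theta$ at $y_0$, so it bounds $\chi(y)$ from above for every $y>0$.

We claim that $V\le\chi(V^*/\ell)$ throughout the phase. This holds at the start, by (a). Consider a first violation, made by a ready pair $(s,a)$, and put $y=V^*(s)/\ell$. Then $Q_V(s,a)\ge z>\chi(y)$. By (1), we have a contradiction if we show

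$$\gamma E[\chi(yX)]\le\chi(y).\tag{5}$$

In case 1, $\chi(yX)\le yX+\theta$, and (5) follows.

In case 2, every settled or closed successor $s'$ has

$$\chi(V^*(s')/\ell)\ \ge\ V(s')\ \ge\ z\ >\ \chi(y),$$

and therefore $V^*(s')>V^*(s)$. Since the pair is ready, $\Pr(X<1)\le\rho$. So (2) applies, even though $a$ may not be optimal. Let $\bar y=\max\{y,y_0\}$ and $t=(y_0/\bar y)^\lambda\le1$. Then

$$\begin{aligned}
E[\chi(yX)]&\le\bar y\,E\big[X+tX^{-\mu}/\mu\big]\\
&\le\bar y\,\big(1+t/\mu+(1-t)d+th/2\big)\\
&\le\chi(y)+\bar yh\ \le\ (1+h)\chi(y).
\end{aligned}$$

This is (5), and the claim is proved.

Now let $s$ be newly settled, with $y=V^*(s)/\ell$. Then $\theta/r\le V(s)\le\chi(y)$, and in particular $y>y_0$. In case 1, $r=\xi$, so $V(s)\le y+\theta\le y+\xi V(s)$. In case 2, $\theta/r\le y\lambda/\mu$, so $(y_0/y)^\lambda\le\xi$ and $V(s)\le(1+\xi)y$. In both cases $V(s)\le y/(1-\xi)$, which completes the invariant.

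**Accuracy.** We have $\ln((1-\xi)/r)\ge4/H-2\xi\ge3/H$. By (b), there are at most $1+DH/3\le2DH$ phases. So throughout the run,

$$\ln(1/\ell)\le4DH\xi=\zeta,\qquad\text{where }\zeta=\frac{\epsilon}{25HD}.$$

The final values lie within a factor $e^{\pm\zeta}$ of $V^*$, which gives $|V-V^*|\le\epsilon V^*$.

The returned policy satisfies $\gamma E_{s,\pi(s)}V^*\ge e^{-2\zeta}V^*(s)$. Let $p=\epsilon/D$, so that $p\ln(1/\gamma)\ge p/H\ge4\zeta$. By Jensen's inequality,

$$\gamma E_{s,\pi(s)}(V^*)^{1+p}\ \ge\ \gamma^{-p}e^{-2\zeta(1+p)}V^*(s)^{1+p}\ \ge\ V^*(s)^{1+p}.$$

Hence $V^\pi\ge(V^*)^{1+p}\ge e^{-pD}V^*\ge(1-\epsilon)V^*$.

**Cost.** Call a state *active* in a phase if some sweep of that phase closes it. Its value then exceeds $\theta$. The upper estimate and (b) give

$$e^{-\zeta}y_0\le V^*(s)\le e^{\zeta}r^{j-1}.$$

The quantity $\ln(\theta/y_0)$ equals $\ln H$ in case 1 and is at most $2/\lambda$ in case 2. It is therefore at most $\ln(1/r)$, and so is $2\zeta$. Thus $\ln V^*(s)$ lies in an interval of length at most $4\ln(1/r)$, which moves by $\ln(1/r)$ with each phase. A state is active in at most five phases and receives at most $5K$ backups.

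It remains to avoid work on inactive states. Floor values are kept implicitly. For each pair $(s,a)$ with $s$ unsettled, we store three numbers:

- the contribution $x$ of settled successors to $Q_V(s,a)$;
- the total coefficient $q<1$ of unsettled successors in $Q_V(s,a)$;
- the probability of moving to an unsettled state other than $s$.

These change $O(m)$ times in all. At the start of a phase $Q_V=x+q\theta$, which exceeds $\theta$ exactly when $x/(1-q)>\theta$. We keep the pairs that are ready at the start of a sweep in a search tree with key $x/(1-q)$.

A sweep need only examine the pairs with key above $\theta$, which belong to active states, and the pairs with an active successor. The latter are evaluated by scanning the incoming transitions of active states, once at the start of the sweep and once at each closure. If $m_j$ transitions enter or leave the states active in phase $j$, each sweep of that phase costs $O(m_j\log m)$. We have $\sum_jm_j\le10m$.

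A phase with no key above its floor does nothing. At most $5n$ phases are not of this kind, and each is located from the largest key by bisection in $O(\Lambda)$ operations. The total time is $O(Km\log m)$.

Finally, fix the problem and let $\epsilon\to0$. Then $r\to0$, so by (b) there is eventually a single phase, whose floor is below $V^*/2$ on interior states. The algorithm is then a backup schedule. $\diamond$

## C Proof of Theorem 4

**Proof.** Let $N=\lfloor(\sqrt\kappa-1)/2\rfloor$. Then $N\ge3$ and $N\ge\sqrt\kappa/3$. The two terms in the definition of $\kappa$ give $4N^2\le R$ and $2N\le R\delta$.

Take states $0,\dots,N$, with goal $0$ and a single action. Each interior state stays in place with probability $1-\rho$. Otherwise it moves to a uniformly chosen neighbor on the path. Let $x>0$ satisfy $\cosh x=1/\sigma=1+1/R$. Then

$$V^*(i)=\frac{\cosh(x(N-i))}{\cosh(xN)}.$$

Since $x^2\le2/R$, we have $xN\le1$, and so $V^*\ge1/2$. The logarithms of adjacent values differ by at most $x\tanh(xN)\le2N/R\le\delta$. So the problem is $\alpha$-smooth, and its stochasticity is at most $\rho$.

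For a vector $e$ on $\{1,\dots,N\}$ let

$$(Pe)(i)=\frac\sigma2\big(e(i-1)+e(i+1)\big),$$

where $e(0)=0$ and $e(N+1)=e(N-1)$. Give state $N$ weight $w_N=1/2$ and the other states weight $w_i=1$. In the weighted inner product, $P$ is self-adjoint and has norm at most $\sigma$.

Start from $f(i)=i/N$, which satisfies $f\ge Pf$. Apply any sequence of at most $B=\lfloor N^3/16\rfloor$ updates $e(i)\leftarrow(Pe)(i)$. These preserve $e\ge Pe\ge0$. Consider the potentials

$$\Phi=\langle e,1\rangle,\qquad \Psi=\langle e,e-Pe\rangle\ge0 .$$

Initially $\Phi=N/2$ and $\Psi\le(1-\sigma)N+1/(2N)\le1/N$. An update that lowers $e(i)$ by $\Delta$ lowers $\Phi$ by $w_i\Delta$ and lowers $\Psi$ by $w_i\Delta^2$. By the Cauchy–Schwarz inequality, $\Phi$ falls by at most $\sqrt{B/N}\le N/4$. So some state $j$ still has $e(j)\ge1/4$.

Since $e\ge Pe$, the vector $e$ dominates the solution of $v=Pv$ away from $j$ with $v(j)=e(j)$. For this solution,

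$$\frac{v(i)}{e(j)}=\frac{\sinh(xi)}{\sinh(xj)}\quad(i\le j),\qquad \frac{v(i)}{e(j)}=\frac{\cosh(x(N-i))}{\cosh(x(N-j))}\quad(i\ge j).$$

Both ratios are at least $i/(2N)$, because $xN\le1$. Hence $e\ge f/8$.

Now consider a backup schedule, with error $\hat e=V^*-V$. A step at $i$ leaves an error of at least $\min\{\hat e(i),(P\hat e)(i)\}$ there. If $\hat e\ge cf$ at some time, then by monotonicity $\hat e\ge ce$ afterwards, where $e$ is updated at the same states. So $B$ further steps leave $\hat e\ge cf/8$.

Initially $\hat e\ge f/4$. After $k$ steps the error at $N$ is therefore at least $\frac14 8^{-\lceil k/B\rceil}$. For this to be at most $\epsilon$ we need

$$k\ \ge\ B\log_8\frac1{32\epsilon}\ \ge\ N\cdot\frac{\kappa}{288}\log_8\frac1{32\epsilon},$$

where we may assume $\epsilon<1/32$ and have used $B\ge N^3/32$. Disjoint copies of the path give arbitrarily large problems. $\diamond$
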